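# First-Order α-Potential Functions: The Exact Threshold Between Learning and PPAD-Hardness in Closed Classes of Network Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** An α-potential function guarantees that selfish players in an asymmetric network game can learn an approximate Nash equilibrium. This paper shows that a suitable version of the method is complete. To each game with Lipschitz utilities that are concave in the player's own action, we attach a number $\alpha^*$, the least error of a *first-order* potential function. Consider any class of such games that is closed under taking disjoint unions, replicating players, and adding isolated players and symmetric links. If $\epsilon$ exceeds the supremum of $\alpha^*$ over the class, then damped best responses reach an $\epsilon$-Nash equilibrium. The number of updates is linear in the number of players and polynomial in the Lipschitz constant. If $\epsilon$ is a constant below this supremum, then finding an $\epsilon$-Nash equilibrium is PPAD-hard. We compute the threshold for linear-quadratic network games with actions in $[-1,1]$ and $\|G-G^T\|_\infty\le\rho$. It is asymptotic to $\rho^2/8$ for small $\rho$ and to $c^*\rho$, with $c^*\approx0.2913$, for large $\rho$. If the asymmetry is bounded only in the spectral norm, the threshold is infinite. For finite α-potential games, it is exactly α.

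## 1 Introduction

In a network game, the utility of a player depends on his own action and on those of his neighbours. For linear-quadratic (LQ) utilities, learning is well understood when the adjacency matrix $G$ is symmetric, so that the game has a potential [18], and when interactions are weak [19]. Rokade, Jain, Parise, Krishnamurthy and Tardos [22] went beyond both cases. They showed that an LQ network game has an α-potential function with α proportional to $\|G-G^T\|_\infty$, whatever the symmetric part of $G$. Players who ignore small gains then reach a $2\alpha$-Nash equilibrium.

Their paper ends by asking for the optimal α-potential function. A more basic question lies behind this one. Given what is known about the asymmetry of a network, what is the smallest error that learning can guarantee, and can a centralized polynomial-time algorithm do better? An approximate potential is a sufficient condition for convergence. Its definition gives no reason why its absence should defeat all algorithms.

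**Contributions:** We show that, for the right notion of approximate potential, its absence does imply hardness. All results concern games with compact convex action sets and Lipschitz utilities that are concave in the player's own action.

1. We define first-order α-potential functions and characterize the optimal value $\alpha^*$ by cycles (Proposition 1). For every $\epsilon>\alpha^*$, damped best responses with a small step reach an $\epsilon$-Nash equilibrium under any update schedule (Theorem 1).
2. We prove a converse for *every* fixed game $\Gamma$ and every fixed $0<\epsilon<\alpha^*(\Gamma)$. Finding an $\epsilon$-Nash equilibrium is PPAD-hard in bounded-degree networks made of replicated copies of $\Gamma$, auxiliary players and symmetric links (Theorem 2). The reduction loses nothing in $\epsilon$. Hence, on every class closed under these operations, no polynomial-time algorithm guarantees an error below the learning threshold unless PPAD $\subseteq$ FP (Theorem 3). This is our main result.
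3. For finite α-potential games, the threshold is α (Corollary 1). The known guarantee for these games is thus optimal, even if mixed strategies are allowed.
4. For LQ network games on $[-1,1]$ with $\|G-G^T\|_\infty\le\rho$, we determine the threshold exactly (Theorem 4). It is at most $\min\{\rho^2/8,\,0.292\rho\}$, whereas the best guarantee in [22] is $\rho$. For the $\ell_p$ operator norms with $1<p<\infty$, the threshold is infinite (Theorem 5).

The symmetric links in the hard instances have constant weights, but the constants depend on $\Gamma$ and $\epsilon$. We do not decide the case in which $\epsilon$ equals the threshold.

**Related works:** *Near-potential and α-potential games* were developed in [4, 14, 15] and applied to static network games in [22]. A distributed method for fitting the best α-potential function within a parametrized family is given in [6]. These works bound the equilibrium error from above. A two-sided condition on directional derivatives, close in form to our one-sided Definition 2, was introduced for mean field games in [16]. Our algorithm is a discrete version of the best-response dynamics of [12], with a stopping rule as in [22]. Proposition 1 adapts the duality between potentials and cycle means, known for finite graphs [17] and for Mañé's critical value [7]. A related duality for gradient dynamics appears in [1].

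On the side of *complexity*, polymatrix games that mix coordination and zero-sum edges are PPAD-hard [3]. Tight constants are known for particular classes: well-supported equilibria of two-action polymatrix games [8], two-action graphical games [9], and public goods games [10]. These results use gadgets designed for the class at hand. We also reduce from the Pure-Circuit problem of [8], but we build the gadget from an arbitrary cycle of the learning dynamics. In spirit this follows Raghavendra's conversion of integrality gaps into hardness [20], and the proof in [5] that any non-monotone market yields PPAD-hardness. Two steps of the reduction use known ideas. Simulating the derivative of a nonlinear term by a quadratic with auxiliary variables comes from [11, 2]. Replacing a player by a population is used, for example, in [13]. We know of no earlier theorem that matches learning with hardness on every closed class.

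**Organization:** Section 2 treats general concave games, Section 3 treats LQ network games, and Section 4 concludes. All proofs are in the appendix.

**Notation:** We write $[N]=\{1,\dots,N\}$ and $t_+=\max\{t,0\}$. The Euclidean norm is $|\cdot|$, and $\|M\|_p$ is the $\ell_p$ operator norm of a matrix $M$. The gradient with respect to the action of player $i$ is $\nabla_i$.

## 2 Learning and hardness in first-order α-potential games

A game $\Gamma$ has players $i\in[N]$, action sets $\mathcal A_i$, and utilities $u_i$ on $\mathcal A=\prod_i\mathcal A_i$. We measure distances between profiles by $\|a-a'\|=\max_j|a_j-a_j'|/\operatorname{diam}\mathcal A_j$.

**Assumption 1 (Concavity and continuity).** Each $\mathcal A_i\subset\mathbb R^{d_i}$ is compact and convex with nonempty interior. Each $u_i$ is concave in $a_i$. For some $L>0$, we have $|u_i(a)-u_i(a')|\le L\|a-a'\|$ for all $i,a,a'$.

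This covers LQ network games and mixed extensions of finite games. The *gain* of player $i$ from deviating to $b_i$ is
$$\Delta_i(b_i;a)=u_i(b_i,a_{-i})-u_i(a).$$
We have $|\Delta_i|\le L$ and
$$|\Delta_i(b_i;a)-\Delta_i(b_i';a')|\le 2L\max\Big\{\|a-a'\|,\ \frac{|b_i-b_i'|}{\operatorname{diam}\mathcal A_i}\Big\}.\tag{1}$$

**Definition 1 ($\epsilon$-Nash equilibrium).** A profile $a$ is an $\epsilon$-Nash equilibrium if $\Delta_i(b_i;a)\le\epsilon$ for all $i$ and $b_i\in\mathcal A_i$.

### 2.1 First-order α-potential function

**Definition 2 (First-order α-potential function).** A $C^1$ function $\phi$ on a neighbourhood of $\mathcal A$ is a first-order α-potential function if
$$\Delta_i(b_i;a)\le\langle\nabla_i\phi(a),\,b_i-a_i\rangle+\alpha\qquad\text{for all } i,\ a\in\mathcal A,\ b_i\in\mathcal A_i.\tag{2}$$
Let $\alpha^*(\Gamma)\in[0,L]$ be the infimum of the values of α for which such a function exists.

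*Remark 1.* For interval action sets of length at most $a_\delta$, the function of [22, Corollary 1] satisfies $|\partial_i\phi-\partial_iu_i|\le\alpha/a_\delta$. By concavity it satisfies (2). So $\alpha^*$ is at most the α given there.

The obstructions to (2) are cycles. A *move* starts at an interior profile $a$ and has a player $i$, a target $b_i\in\mathcal A_i$ and a duration $\tau>0$. The other players stay fixed while
$$a_i(s)=b_i+e^{-s}(a_i-b_i),\qquad 0\le s\le\tau.$$
The gain of the move is $\int_0^\tau\Delta_i(b_i;a(s))\,ds$. A *cycle* is a nonempty finite sequence of consecutive moves that returns to its start. Its *mean gain* is its total gain divided by its total duration.

**Proposition 1 (Characterization of $\alpha^*$).** Under Assumption 1, $\alpha^*(\Gamma)$ is the supremum of the mean gains of the cycles of $\Gamma$.

The proof, in Appendix A, builds a potential from longest paths and then smooths it.

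### 2.2 Damped best-response algorithm

A player who can gain more than $\epsilon$ takes a small step towards an action that achieves such a gain, for instance a best response. He needs no information about the other players' utilities or about $\phi$.

> **Algorithm 1: Damped best response conditioned on utility improvement**
>
> 1. Fix $\epsilon>0$, $\eta\in(0,1)$ and any $a^0\in\mathcal A$. Repeat the following for $k=0,1,\dots$
> 2. If $a^k$ is an $\epsilon$-Nash equilibrium, stop.
> 3. Pick any nonempty set $S_k$ of players, and actions $b_i^k$, with $\Delta_i(b_i^k;a^k)>\epsilon$ for all $i\in S_k$.
> 4. Set $a_i^{k+1}=(1-\eta)a_i^k+\eta b_i^k$ for $i\in S_k$, and $a_i^{k+1}=a_i^k$ otherwise.

**Theorem 1 (Convergence of Algorithm 1).** Let $\Gamma$ satisfy Assumption 1. Let $0<\delta\le L$, $\epsilon\ge\alpha^*(\Gamma)+\delta$ and $\eta=\delta/(8L)$. Then every run of Algorithm 1 stops at an $\epsilon$-Nash equilibrium, and
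$$\sum_k|S_k|\le 32N\,(L/\delta)^2\ln(8L/\delta).$$

The proof is in Appendix B. It needs no bound on the range or the smoothness of $\phi$.

### 2.3 Hardness below $\alpha^*$

Fix $\sigma\in\{0,1\}$. The following four operations preserve Assumption 1.

- *Disjoint union.* Two games are played side by side.
- *Replication.* In $\Gamma^{(m)}$, each player $i$ is replaced by a community of $m$ members with action set $\mathcal A_i$. A member who plays $b$ receives $u_i(b,\bar a_{-i})$, where $\bar a_j$ is the average action of community $j$.
- *Adding a free player.* This is an isolated player with action $a\in[-1,1]$ and utility $-\sigma a^2/2$.
- *Adding symmetric links.* Each $u_i$ is increased by $\langle a_i,\ \beta_i+\sum_{j\ne i}S_{ij}a_j\rangle$, where the $\beta_i$ and $S_{ij}$ are rational and $S_{ji}=S_{ij}^T$.

**Theorem 2 (Hardness from a single game).** Let $\Gamma$ satisfy Assumption 1, and let $0<\epsilon<\alpha^*(\Gamma)$. There are integers $m,D$ and a finite set $W\subset\mathbb Q$ for which the following problem is PPAD-hard. The input is a disjoint union of copies of $\Gamma^{(m)}$ and free players, together with symmetric links. All entries of the links lie in $W$, and each player has at most $D$ links. The output is a rational $\epsilon$-Nash equilibrium.

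Here $\Gamma$ and $\epsilon$ are fixed, and the input lists the copies, free players and links. The proof, in Appendix C, turns one cycle of mean gain above $\epsilon$ into logic gates.

**Definition 3 (Closed class).** A nonempty class $\mathcal C$ of games satisfying Assumption 1 is *closed* if it is closed under the four operations, for some fixed $\sigma\in\{0,1\}$. Its *threshold* is $\alpha^*(\mathcal C)=\sup_{\Gamma\in\mathcal C}\alpha^*(\Gamma)\in[0,\infty]$.

**Theorem 3 (Dichotomy).** Let $\mathcal C$ be a closed class and fix $\epsilon>0$.

1. Suppose $\epsilon>\alpha^*(\mathcal C)$. In any game of $\mathcal C$, put $\delta=\min\{\epsilon-\alpha^*(\mathcal C),L\}$ and $\eta=\delta/(8L)$. Then Algorithm 1 reaches an $\epsilon$-Nash equilibrium within $32N(L/\delta)^2\ln(8L/\delta)$ updates.
2. Suppose $\epsilon<\alpha^*(\mathcal C)$. Then finding an $\epsilon$-Nash equilibrium in $\mathcal C$ is PPAD-hard, even when $L$, the dimensions $d_i$ and the number of neighbours of each player are bounded by constants.

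Part 1 is Theorem 1. Part 2 is Theorem 2 applied to any $\Gamma\in\mathcal C$ with $\alpha^*(\Gamma)>\epsilon$.

*Remark 2.* Symmetric links do not change $\alpha^*$, because their exact potential can be added to $\phi$. A free player has $\alpha^*=0$, and a disjoint union has the larger of the two values. We do not claim that replication preserves $\alpha^*$. This is why Theorem 3 is stated for classes.

### 2.4 Finite α-potential games

A finite game is an α-potential game if some function on pure profiles tracks the gain of every unilateral deviation to within α. Best responses then reach an error arbitrarily close to α [4, 22].

**Corollary 1 (Finite games).** For rational $\alpha>0$, the mixed extensions of finite α-potential games form a closed class with threshold α. Thus, for every fixed $0<\epsilon<\alpha$, finding a mixed $\epsilon$-Nash equilibrium of an α-potential graphical game is PPAD-hard. This holds with degrees, numbers of actions and payoffs bounded by constants that depend on $\epsilon$ and α.

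The proof is in Appendix D.

## 3 Linear-quadratic (LQ) network games

Let $\mathcal A_i=[-1,1]$, $G_{ii}=0$, and
$$u_i(a)=-\frac\sigma2a_i^2+\beta_ia_i+a_i\sum_jG_{ij}a_j.\tag{3}$$
For $\sigma=1$ this is the model of [22], with the parameter $\gamma$ absorbed into $G$. For $\sigma=0$ it describes mixed strategies in two-action polymatrix games.

We may take $L=2(1+\|\beta\|_\infty+2\|G\|_\infty)$. A best response is a clipped affine function or a sign. So with rational data, bit lengths in Algorithm 1 grow linearly in the number of rounds. For fixed $\delta$, its running time is therefore polynomial in the input length, $\|\beta\|_\infty$ and $\|G\|_\infty$.

### 3.1 The optimal α

For $\epsilon>0$, $r>0$ and $|x|<1$, define
$$h_\epsilon(r)=\min_{0<d\le r}\Big(\frac\epsilon d+\frac{\sigma d}2\Big),\qquad w_\epsilon(x)=\frac{h_\epsilon(1-x)+h_\epsilon(1+x)}2.$$
If a player has room $r$ to move, then $h_\epsilon(r)$ is the largest marginal utility at which he cannot gain more than $\epsilon$.

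**Proposition 2.** Consider the game (3), and let $K=G-G^T$ and $\epsilon>0$. Then $\alpha^*\le\epsilon$ if and only if every closed axis-parallel polygon in $(-1,1)^N$ satisfies
$$\frac12\oint\langle Ka,da\rangle\le\sum_i\oint w_\epsilon(a_i)\,|da_i|.\tag{4}$$

So $\alpha^*$ is determined by an isoperimetric inequality, which compares an area defined by the asymmetry with a weighted length. The proof is in Appendix E.

### 3.2 The threshold for various classes of networks

Let $\mathrm{LQ}_\sigma(p,\rho)$ be the class of games (3) with $\|G-G^T\|_p\le\rho$. Disjoint unions and free players act on $K$ by direct sums, and symmetric links leave $K$ unchanged. Replication replaces $K$ by $K\otimes\frac1m\mathbf 1\mathbf 1^T$. This does not increase $\|K\|_p$, since averaging is an $\ell_p$ contraction. So the class is closed. Define
$$T_\sigma(\rho)=\inf\Big\{\epsilon>0:\ \int_{1-s}^{1+s}h_\epsilon(r)\,dr\ge\rho s^2\ \text{ for all } s\in(0,1)\Big\},$$
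$$c^*=\max_{0<s<1}\frac{s^2}{\ln\frac{1+s}{1-s}}\approx0.2913.$$

**Theorem 4 (Bounded row sums).** For rational $\rho>0$, the threshold of $\mathrm{LQ}_\sigma(\infty,\rho)$ is $T_\sigma(\rho)$. We have $T_0(\rho)=c^*\rho$ and
$$\max\Big\{\frac{\rho^2}8\Big(1-\frac\rho2\Big)_+^2,\ c^*\rho-\frac12\Big\}\le T_1(\rho)\le\min\Big\{\frac{\rho^2}8,\ c^*\rho\Big\}.$$
For fixed $\epsilon>T_\sigma(\rho)$, Algorithm 1 finds an $\epsilon$-Nash equilibrium in polynomial time when the entries of $G$ and $\beta$ are polynomially bounded. For fixed $0<\epsilon<T_\sigma(\rho)$, the problem is PPAD-hard on networks with bounded degree and bounded weights.

The proof, in Appendix F, reduces (4) to a planar inequality whose extremal curve is a square.

*Remark 3.* Damping is needed. Take two players with $\beta=0$ and $G_{12}=-G_{21}=\rho/2\ge1$. Undamped best responses run around the four corners of $[-1,1]^2$ and gain $\rho$ at each step. They never stop if the tolerance is below $\rho$.

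*Remark 4.* Theorem 4 bounds only the asymmetry. It does not settle the threshold for two-action polymatrix games with *total* payoffs in $[0,1]$, which is asked for in [8].

**Theorem 5 (Other operator norms).** For $1<p<\infty$ and $\rho>0$, the threshold of $\mathrm{LQ}_\sigma(p,\rho)$ is infinite. Thus, for every fixed $\epsilon>0$, finding an $\epsilon$-Nash equilibrium in this class is PPAD-hard, with degrees and weights bounded by constants that depend on $p$, $\rho$ and $\epsilon$.

The proof is in Appendix G. Since $\|K\|_1=\|K\|_\infty$, the norm used in [22] is the only $\ell_p$ operator norm of the asymmetry that gives a finite threshold. In particular, the spectral condition $\|G\|_2<1$ of [19] has no counterpart for $G-G^T$. Table 1 collects the results.

| Class | Guarantee from the usual α-potential function | Exact threshold |
|---|---|---|
| Finite α-potential games | $\alpha$ | $\alpha$ |
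| $\mathrm{LQ}_1(\infty,\rho)$ | $\rho$ | $T_1(\rho)$ |
| $\mathrm{LQ}_0(\infty,\rho)$ | $\rho$ | $c^*\rho$ |
| $\mathrm{LQ}_\sigma(p,\rho)$, $1<p<\infty$ | grows with $N$ | $\infty$ |

*Table 1: Errors above the threshold can be learned. Fixed errors below it are PPAD-hard.*

## 4 Conclusion

On every closed class of concave Lipschitz games, one number has three meanings. It is the optimal error of first-order potential functions, the supremum of the mean gains of cycles, and the point at which convergence of damped best responses gives way to PPAD-hardness. Finding the approximability of such a class therefore requires no new reduction, only the solution of an extremal problem about cycles.

Our reduction relies on replication and on strong symmetric links. It remains open to find the threshold when either is unavailable, for example on unweighted directed graphs.

# APPENDIX

## A Proof of Proposition 1

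Let $\lambda$ be the supremum of the mean gains. A move with $b_i=a_i$ is a cycle of gain zero, so $0\le\lambda\le L$.

**Step 1: $\lambda\le\alpha^*$.** Along a move, $\dot a_i=b_i-a_i$. If $\phi$ satisfies (2), then $\frac d{ds}\phi(a(s))\ge\Delta_i(b_i;a(s))-\alpha$. Integrating around a cycle shows that its mean gain is at most α.

**Step 2: Longest paths.** Define the *value* of a sequence of moves as its gain minus $\lambda$ times its duration. Every cycle has value at most $0$.

Let $a\ne a'$ be interior profiles that differ only for player $i$. Suppose the closed ball of radius $r$ about $a_i'$ lies in $\mathcal A_i$. The move from $a$ with target $a_i'+r(a_i'-a_i)/|a_i'-a_i|$ reaches $a'$ at time $\ln(1+|a_i'-a_i|/r)$. Its value is at least
$$-2L|a_i'-a_i|/r.\tag{5}$$
In particular, any two interior profiles are joined by at most $N$ moves.

Fix an interior profile $o$. Let $V(a)$ be the supremum of the values of sequences from $o$ to $a$. It is finite, because one fixed sequence from $a$ to $o$ closes each of them into a cycle. For any move from $a$ to $a'$, the difference $V(a')-V(a)$ is at least the value of that move. By (5), $V$ is locally Lipschitz in the interior of $\mathcal A$, hence differentiable almost everywhere. At a point of differentiability, letting the duration of a move tend to $0$ gives
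$$\langle\nabla_iV(a),b_i-a_i\rangle\ge\Delta_i(b_i;a)-\lambda\qquad\text{for all } i,b_i.$$

**Step 3: Smoothing.** Let $Z$ be a random profile with a smooth density, compactly supported in the interior of $\mathcal A$. For $\xi\in(0,1)$, put
$$\tilde a=(1-\xi)a+\xi Z,\qquad\tilde b_i=(1-\xi)b_i+\xi Z_i,\qquad\phi(a)=\mathbb E\,V(\tilde a).$$
For $a\in\mathcal A$, the point $\tilde a$ stays in a fixed compact subset of the interior. So $\phi$ is smooth near $\mathcal A$. By Step 2 and (1),
$$\langle\nabla_i\phi(a),b_i-a_i\rangle=\mathbb E\langle\nabla_iV(\tilde a),\tilde b_i-\tilde a_i\rangle\ge\Delta_i(b_i;a)-\lambda-2L\xi.$$
Letting $\xi\to0$ gives $\alpha^*\le\lambda$. ∎

## B Proof of Theorem 1

**Key insight:** We shrink the trajectory slightly towards its last point. One can then return from that point to the shrunken starting point in time $\ln(1/\eta)$, which bounds the total increase of $\phi$.

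Let $\phi$ satisfy (2) for some $\alpha>\alpha^*$. Suppose rounds $0,\dots,n-1$ are performed, and let $U=\sum_{k<n}|S_k|$. Put $z=a^n$ and $\pi(a)=(1-\eta)a+\eta z$, with components $\pi_i$. Let $\tau=-\ln(1-\eta)\ge\eta$.

**Step 1: Each update increases $\phi\circ\pi$.** In round $k$, let $a_i(s)=b_i^k+e^{-s}(a_i^k-b_i^k)$ for $i\in S_k$, with the other players fixed. Then $a(0)=a^k$ and $a(\tau)=a^{k+1}$. The curve $y(s)=\pi(a(s))$ satisfies $\dot y_i=\pi_i(b_i^k)-y_i$ for $i\in S_k$. Also $\|y(s)-a^k\|\le2\eta$ and $|\pi_i(b_i^k)-b_i^k|\le\eta\operatorname{diam}\mathcal A_i$. By (2) and (1),
$$\frac d{ds}\phi(y(s))\ge\sum_{i\in S_k}\big(\Delta_i(\pi_i(b_i^k);y(s))-\alpha\big)\ge|S_k|(\epsilon-4L\eta-\alpha).$$
Since $\pi(z)=z$, summing over the rounds gives
$$\phi(z)-\phi(\pi(a^0))\ge U\tau(\epsilon-4L\eta-\alpha).$$

**Step 2: The return path.** The curve $y(s)=a^0+e^{-s}(z-a^0)$, for $0\le s\le\ln(1/\eta)$, runs from $z$ to $\pi(a^0)$. It satisfies $\dot y=a^0-y$, so (2) gives $\frac d{ds}\phi(y(s))\ge-N(L+\alpha)$. Therefore
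$$U\tau(\epsilon-4L\eta-\alpha)\le N(L+\alpha)\ln(1/\eta).$$
Let $\alpha\downarrow\alpha^*$. We have $\alpha^*\le L$ and $\epsilon-4L\eta-\alpha^*\ge\delta/2$. Hence $U\le4NL\ln(1/\eta)/(\eta\delta)$, which is the stated bound. Every round contains an update, so the algorithm stops. ∎

## C Proof of Theorem 2

**Key insight:** Tie a copy of $\Gamma$ by a stiff spring to a point on a cycle of mean gain above $\epsilon$. If no player can gain more than $\epsilon$, the spring must pull the point forward along the cycle. We let a scalar variable wind the point around the cycle, in a direction chosen by the inputs of a gate. The variable is then driven towards one end of its range. If its range covers many turns, this force dominates the reaction from the gates that it feeds.

We reduce from **Pure-Circuit**. An instance consists of nodes and gates, where the nodes of a gate are distinct and each node is the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each node so that the following hold.

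- NOT: if the input is $0$ or $1$, the output is its negation.
- NOR: if both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
- PURIFY (one input, two outputs): at least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-hard, even if each node is an input of exactly one gate [8, Theorem 2.1 and Corollary 2.3]. We assume this restriction.

**Proof outline:** Fix $\epsilon<\epsilon'<\epsilon''<\alpha^*(\Gamma)$. A *system* consists of a disjoint union of copies of $\Gamma$ and free players, a mass $\mu_p>0$ for each player $p$, and a $C^1$ function $P$ of the profile. Players in copies of $\Gamma$ always have mass $1$. A profile $x$ is an *$e$-rest point* if
$$\Delta_p(b_p;x)+\mu_p^{-1}\langle\nabla_pP(x),b_p-x_p\rangle\le e\qquad\text{for all } p,b_p.\tag{6}$$
Here $\Delta_p$ is the gain in the disjoint union. For a free player, $|\Delta_p|\le1/2$.

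Part 1 builds a system whose $\epsilon''$-rest points solve the circuit. Part 2 makes $P$ quadratic, and Part 3 turns the system into a game. No constant chosen below depends on the circuit.

### Part 1: From a cycle to gates

By Proposition 1, $\Gamma$ has a cycle of mean gain above $\epsilon''$. Divide $[0,1]$ into one interval for each of its moves. Choose a continuous function $\lambda\ge0$ that vanishes at the ends of these intervals, and whose integral over each interval is the duration of the corresponding move. Run the moves with clock speed $\lambda$ and extend with period $1$.

This gives a periodic $C^1$ curve $c$ in the interior of $\mathcal A$. If $i=i(s)$ is the moving player and $b(s)$ is his target, then
$$c_i'(s)=\lambda(s)\big(b(s)-c_i(s)\big),\qquad c_j'(s)=0\quad(j\ne i).$$
The function $g(s)=\lambda(s)\big(\Delta_{i(s)}(b(s);c(s))-\epsilon''\big)$ is continuous and periodic. By the choice of the cycle, $\kappa=\int_0^1g>0$. So $\psi(s)=\int_0^s(\kappa-g)$ is periodic and $C^1$, and $\psi'+g=\kappa$.

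The convex hull of $c(\mathbb R)$ is a compact subset of the interior of $\mathcal A$. Choose $r>0$ such that, for every $f$ in this hull and every $i$, the closed ball of radius $r$ about $f_i$ lies in $\mathcal A_i$. Put $B=(L+\epsilon'')/r$.

**Lemma 1 (The spring).** There is $M>0$ with the following property. Let $x\in\mathcal A$, let $f$ lie in the convex hull of $c(\mathbb R)$, and put $y=M(x-f)$. Suppose that
$$\Delta_i(b_i;x)-\langle y_i,b_i-x_i\rangle\le\epsilon''\qquad\text{for all } i,b_i.\tag{7}$$
Then $|y_i|\le B$ for all $i$. If moreover $f=c(s)$, then $\langle y,c'(s)\rangle+\psi'(s)\ge\kappa/2$.

*Proof.* If $y_i\ne0$, take $b_i=f_i-ry_i/|y_i|$ in (7). This gives $r|y_i|+|y_i|^2/M\le L+\epsilon''$. So $|y_i|\le B$ and $|x_i-f_i|\le B/M$.

Now let $f=c(s)$, $i=i(s)$ and $b=b(s)$. Since $\langle y_i,x_i-f_i\rangle\ge0$, inequalities (7) and (1) give
$$\langle y,c'(s)\rangle\ge\lambda(s)\langle y_i,b-x_i\rangle\ge\lambda(s)\big(\Delta_i(b;x)-\epsilon''\big)\ge g(s)-2L\lambda(s)\|x-f\|.$$
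For $M$ large, the subtracted term is at most $\kappa/2$, uniformly in $s$. Adding $\psi'(s)$ finishes the proof. ∎

For each node $v$, take a copy of $\Gamma$ with profile $x^v$ and a free player with action $t_v$. All masses are $1$. We read node $v$ as $1$ if $t_v\ge1/2$, as $0$ if $t_v\le-1/2$, and as $\bot$ otherwise.

For $l<l'$, fix a $C^1$ function $\chi_{l,l'}:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,l]$ and $1$ on $[l',\infty)$. Write $\chi=\chi_{-1/2,1/2}$. Each node gets a switch $\theta_v(t)\in[0,1]$ from the gate of which it is an output:

- NOT with input $u$: $\theta_v=1-\chi(t_u)$.
- NOR with inputs $u,u'$: $\theta_v=(1-\chi(t_u))(1-\chi(t_{u'}))$.
- PURIFY with input $u$ and outputs $v,v'$: $\theta_v=\chi_{-1/2,0}(t_u)$ and $\theta_{v'}=\chi_{0,1/2}(t_u)$.

With $R>0$ to be chosen, define
$$f_v(t)=\theta_v\,c(Rt_v)+(1-\theta_v)\,c(-Rt_v),$$
$$P=\sum_v\Big[-\frac M2|x^v-f_v(t)|^2+\theta_v\,\psi(Rt_v)+(1-\theta_v)\,\psi(-Rt_v)\Big].\tag{8}$$

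Consider an $\epsilon''$-rest point, and put $y^v=M(x^v-f_v(t))$. The gradient of $P$ in $x^v$ is $-y^v$. So (7) holds in every copy, and Lemma 1 applies. Writing $F_v(s)=\langle y^v,c'(s)\rangle+\psi'(s)$, we have
$$\frac{\partial P}{\partial t_v}=R\,\theta_vF_v(Rt_v)-R(1-\theta_v)F_v(-Rt_v)+E_v,$$
$$E_v=\sum_w\frac{\partial\theta_w}{\partial t_v}\Big(\langle y^w,c(Rt_w)-c(-Rt_w)\rangle+\psi(Rt_w)-\psi(-Rt_w)\Big).$$
The last sum has at most two nonzero terms. The functions $c$ and $\psi$ are bounded, and $|y^w_i|\le B$. Hence $|E_v|\le C$ for a constant $C$ that does not depend on $R$. Choose $R$ with $R\kappa/2-C\ge2\epsilon''+1$.

If $\theta_v=1$, then $f_v=c(Rt_v)$, and Lemma 1 gives $\partial P/\partial t_v\ge2\epsilon''+1$. Applying (6) to the deviation from $t_v$ to $1$ gives
$$(2\epsilon''+1)(1-t_v)\le\epsilon''+1/2,$$
so $t_v\ge1/2$. If $\theta_v=0$, then $f_v=c(-Rt_v)$ and $\partial P/\partial t_v\le-(2\epsilon''+1)$. The deviation to $-1$ then gives $t_v\le-1/2$.

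Thus node $v$ reads $\theta_v$ whenever $\theta_v\in\{0,1\}$. This verifies the NOT and NOR gates, and the PURIFY gates whose input is $0$ or $1$. In any PURIFY gate, either $t_u\ge0$ and $\theta_v=1$, or $t_u<0$ and $\theta_{v'}=0$. So some output lies in $\{0,1\}$. Every $\epsilon''$-rest point therefore solves the circuit.

### Part 2: Making $P$ quadratic

**Lemma 2.** Let $F$ be a $C^1$ function on $\mathbb R^d$, let $X$ be a compact box, and let $\xi>0$. There are a quadratic polynomial $Q$, finitely many numbers $\omega_j>0$, and affine functions $\ell_j$ with $|\ell_j|\le1$ on $X$, all with rational coefficients, such that
$$\Big|\nabla F-\nabla Q-\sum_j\omega_j(\ell_j)_+\nabla\ell_j\Big|\le\xi\quad\text{on } X.$$

*Proof.* Polynomials are dense in $C^1(X)$, and every polynomial is a linear combination of powers of linear forms. So it suffices to treat $F(x)=f(\langle e,x\rangle)$ for a vector $e$ and a univariate polynomial $f$.

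Approximate $f'$ uniformly on the relevant interval by a continuous piecewise linear function. Such a function is an affine function plus terms $\omega_j(t-t_j)_+$. This gives the required form with $\ell_j=\langle e,x\rangle-t_j$, except for the signs of the $\omega_j$. If $\omega<0$, use
$$\omega\,\ell_+\nabla\ell=\nabla(\omega\ell^2/2)+|\omega|\,(-\ell)_+\nabla(-\ell).$$
A small perturbation makes all coefficients rational. Finally, replace $(\ell_j,\omega_j)$ by $(\ell_j/k,\,k^2\omega_j)$ for a large integer $k$. ∎

Each summand in (8) is one of four fixed $C^1$ functions of boundedly many variables. Each player appears in at most three summands. Let $D_0$ be the largest diameter of an action set in the system. Apply Lemma 2 to the four functions, on boxes containing the relevant actions, with $\xi=(\epsilon''-\epsilon')/(6D_0)$. Replace each summand $F$ by
$$Q+\sum_j\omega_j\big(z_j\ell_j-z_j^2/2\big).\tag{9}$$
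Here $z_j=(1+a_j)/2\in[0,1]$, and $a_j$ is the action of a new free player of mass $\mu$. Each summand gets its own new players.

At an $\epsilon'$-rest point of the new system, apply (6) to the deviation that changes $z_j$ to $(\ell_j)_+$. This gives
$$\omega_j\big((\ell_j)_+-z_j\big)^2\le\omega_j(\ell_j-z_j)\big((\ell_j)_+-z_j\big)\le\mu(\epsilon'+1/2),$$
where the first inequality uses $z_j\ge0$.

The gradient of (9) in the old variables is $\nabla Q+\sum_j\omega_jz_j\nabla\ell_j$. For a small enough rational $\mu$, it is therefore within $2\xi$ of $\nabla F$. For an old player, the left sides of (6) in the two systems then differ by at most $6\xi D_0=\epsilon''-\epsilon'$. So every $\epsilon'$-rest point of the new system restricts to an $\epsilon''$-rest point of the old one.

### Part 3: From a quadratic system to a game

Up to a constant, we now have $P(x)=\langle\beta,x\rangle+\frac12\langle x,Hx\rangle$ with $H$ symmetric. The entries of $\beta$ and $H$ lie in a fixed finite set of rationals. Each row of $H$ has boundedly many nonzero entries.

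Let $m$ be an integer such that $m\mu$ is an integer. Replace each copy of $\Gamma$ by $\Gamma^{(m)}$, and each free player $p$ by $m\mu_p$ free players. Every player $p$ of the system is now a community of $m\mu_p$ members. Give each of these members the bias $\beta_p/\mu_p$. For distinct members $k$ of $p$ and $k'$ of $q$, where $p=q$ is allowed, set
$$S_{kk'}=\frac{H_{pq}}{m\mu_p\mu_q}.$$
These links are symmetric.

Let $a$ be an $\epsilon$-Nash equilibrium of this game, and let $x$ be its profile of community averages. For a member $k$ of $p$,
$$\frac{\beta_p}{\mu_p}+\sum_{k'\ne k}S_{kk'}a_{k'}=\frac{\nabla_pP(x)}{\mu_p}-\frac{H_{pp}a_k}{m\mu_p^2}.$$
A deviation by $k$ changes neither the left side nor $x_{-p}$. So for every action $b$,
$$u_p(b,x_{-p})-u_p(a_k,x_{-p})+\mu_p^{-1}\langle\nabla_pP(x),b-a_k\rangle\le\epsilon+C'/m,$$
where $C'$ depends on neither $m$ nor the circuit.

Average this inequality over the members $k$ of $p$. By concavity, the average of $u_p(a_k,x_{-p})$ is at most $u_p(x)$. We obtain (6) with $e=\epsilon+C'/m$. Choose $m$ so that this is at most $\epsilon'$. By Parts 2 and 1, the averages of the communities of the $t_v$ give a solution of the circuit.

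The game has a bounded number of players per node and of links per player. Its weights come from a fixed finite set of rationals. Both the construction and the decoding therefore take polynomial time. ∎

## D Proof of Corollary 1

We identify each set of mixed strategies with a full-dimensional rational simplex, and take $\sigma=0$.

**Step 1: Closure and upper bound.** Extend an α-potential function $\phi$ to mixed profiles by taking expectations. It is then affine in each player's action and still tracks gains to within α. So it satisfies (2), and $\alpha^*\le\alpha$.

The four operations keep utilities affine in each player's action, so they produce mixed extensions of finite games. Potentials add under disjoint unions, free players and symmetric links. For $\Gamma^{(m)}$, use $m\phi(\bar a)$. When a member of community $i$ switches from $b$ to $b'$, this function changes by $\phi(b',\bar a_{-i})-\phi(b,\bar a_{-i})$, which is within α of his gain. So the class is closed.

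**Step 2: Lower bound.** By scaling, take $\alpha=1$. Consider $n$ players with actions in $\mathbb Z_k$, where $k=2d+1$. Player $i$ receives $1$ if $s_i-s_j\in\{1,\dots,d\}$ modulo $k$ for all $j\ne i$, and $0$ otherwise. The zero function is a $1$-potential function. At most one player receives $1$. So when all players use the same mixed strategy, each earns at most $1/n$.

Fix $\nu\in(0,1)$. In stage $t\in\mathbb Z_k$, all players follow $\dot a_i=b_i-a_i$ for time $\ln(1/\nu)$, with the pure action $t$ as their target. They start from the common strategy that puts weight
$$\frac{(1-\nu)\nu^{j-1}}{1-\nu^k}\quad\text{on } t-j,\qquad j=1,\dots,k.$$
Stage $t$ ends at the starting point of stage $t+1$, so the $k$ stages form a closed path.

Throughout stage $t$, the weight on $\{t-1,\dots,t-d\}$ is at least $\nu(1-\nu^d)$. Every player's gain from the target is thus at least $(\nu(1-\nu^d))^{n-1}-1/n$. Summing (2) over the players and integrating around the path shows that $\alpha^*$ is at least this number. It can be made arbitrarily close to $1$ by taking $n$ large, then $\nu$ close to $1$, and then $d$ large. Theorem 2 gives the hardness claim. ∎

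## E Proof of Proposition 2

Let $g(a)=-\sigma a+\beta+Ga$, so that
$$\Delta_i(b_i;a)=g_i(a)(b_i-a_i)-\frac\sigma2(b_i-a_i)^2.$$
By Proposition 1, $\alpha^*\le\epsilon$ if and only if $\int(\Delta-\epsilon)\,ds\le0$ on every cycle. Moves with $b_i=a_i$ contribute negatively and can be dropped. Along any other move, put $d=|b_i-a_i(s)|$. Since $da_i=(b_i-a_i)\,ds$,
$$(\Delta_i-\epsilon)\,ds=g_i\,da_i-\Big(\frac\epsilon d+\frac{\sigma d}2\Big)|da_i|.\tag{10}$$

The field $g(a)-\frac12Ka$ is a gradient. So around a cycle, the first term of (10) integrates to the left side of (4). The bracket is at least $h_\epsilon(1-a_i)$ on upward moves and at least $h_\epsilon(1+a_i)$ on downward moves. Almost every level of $a_i$ is crossed equally often in both directions, so these lower bounds integrate to the right side of (4). Thus (4) implies $\alpha^*\le\epsilon$.

Conversely, suppose a polygon violates (4). The minimizer in the definition of $h_\epsilon(r)$ is $r$ if $\sigma=0$, and $\min\{r,\sqrt{2\epsilon}\}$ if $\sigma=1$. It is continuous in $r$, and it is bounded away from $0$ for the values $r=1\mp a_i$ that occur on the polygon. Cut the polygon into short segments. Traverse each by one move whose target lies at the minimizing distance from the start of the segment. As the segments shrink, the integral of (10) tends to the left side of (4) minus the right side, which is positive. So $\alpha^*>\epsilon$. ∎

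## F Proof of Theorem 4

Fix $\epsilon>0$ and put $I(s)=\int_{1-s}^{1+s}h_\epsilon=\int_{-s}^sw_\epsilon$. We show that the threshold is at most $\epsilon$ if and only if
$$I(s)\ge\rho s^2\qquad\text{for all } s\in(0,1).\tag{11}$$

**Step 1: Necessity.** Take two players with $G_{12}=-G_{21}=\rho/2$, and traverse the boundary of $[-s,s]^2$ in the appropriate direction. The left side of (4) is $4\rho s^2$ and the right side is $4I(s)$. So if (11) fails, this game has $\alpha^*>\epsilon$.

**Step 2: A planar inequality.** Assume (11). We claim that every closed axis-parallel polygon in $(-1,1)^2$ satisfies
$$\frac\rho2\Big|\oint(y\,dx-x\,dy)\Big|\le\oint w_\epsilon(x)|dx|+\oint w_\epsilon(y)|dy|.\tag{12}$$
The polygon is a closed walk in a finite grid. It splits into simple cycles and edges traversed back and forth. The left side of (12) is subadditive and the right side is additive, so it suffices to treat a simple cycle.

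Let the bounding box of the cycle have sides $2s$ and $2s'$. The left side of (12) is $\rho$ times the enclosed area. It is therefore at most
$$4\rho ss'\le2\rho(s^2+s'^2)\le2I(s)+2I(s').$$
The function $h_\epsilon$ is convex, so $w_\epsilon$ is even and convex. Among intervals of length $2s$, the centred one therefore has the least weight, namely $I(s)$. The cycle crosses each level inside its bounding box at least twice. So the right side of (12) is at least $2I(s)+2I(s')$, which proves the claim.

**Step 3: Sufficiency.** For a polygon in $(-1,1)^N$, put $\Lambda_i=\oint w_\epsilon(a_i)|da_i|$. Apply (12) to each projection onto two coordinates. Since $K$ is antisymmetric and $\|K\|_\infty\le\rho$,
$$\frac12\oint\langle Ka,da\rangle=\frac12\sum_{i<j}K_{ij}\oint(a_j\,da_i-a_i\,da_j)\le\sum_{i<j}\frac{|K_{ij}|}\rho(\Lambda_i+\Lambda_j)\le\sum_i\Lambda_i.$$
By Proposition 2, every game in the class has $\alpha^*\le\epsilon$. Hence the threshold is $T_\sigma(\rho)$. The complexity claims follow from Theorem 1, and from Theorem 2 applied to the game of Step 1.

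**Step 4: Estimates.** Put $J(s)=\ln\frac{1+s}{1-s}\ge2s$. If $\sigma=0$, then $h_\epsilon(r)=\epsilon/r$ and $I=\epsilon J$. So $T_0(\rho)=c^*\rho$.

If $\sigma=1$, then
$$\max\{\epsilon/r,\sqrt{2\epsilon}\}\le h_\epsilon(r)\le\epsilon/r+r/2.$$
The lower bounds show that (11) holds when $\epsilon\ge c^*\rho$ or $\epsilon\ge\rho^2/8$. The upper bound gives $I(s)\le\epsilon J(s)+s$. At the value of $s$ that attains $c^*$, (11) then forces
$$\epsilon\ge c^*\rho-s/J(s)\ge c^*\rho-1/2.$$
Finally, let $\rho<2$ and $\epsilon\le\rho^2/8$, and take $s=1-\rho/2$. Then $1-s\ge\sqrt{2\epsilon}$, so $I(s)=2s\sqrt{2\epsilon}$. Now (11) forces $\epsilon\ge\rho^2s^2/8$. ∎

## G Proof of Theorem 5

By a theorem of M. Riesz [21], the infinite matrix with zero diagonal and off-diagonal entries $1/(i-j)$ is bounded on $\ell_p(\mathbb Z)$ for $1<p<\infty$. So there is a rational $\kappa>0$ such that the $N\times N$ matrix with $K_{ii}=0$ and $K_{ij}=\kappa/(i-j)$ has $\|K\|_p\le\rho$ for every $N$. Take $G=K/2$.

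Start at $(-\frac12,\dots,-\frac12)$. Raise the players $1,\dots,N$ to $\frac12$ in order, and then lower them to $-\frac12$ in the same order. Write $\mathcal H_k=\sum_{j=1}^k1/j$. While player $i$ is being raised,
$$(Ka)_i=\frac\kappa2(\mathcal H_{i-1}+\mathcal H_{N-i}).$$
While he is being lowered, $(Ka)_i$ has the opposite value.

The left side of (4) is therefore $\kappa\sum_{k=0}^{N-1}\mathcal H_k$, which grows like $\kappa N\ln N$. The right side is $2N\int_{-1/2}^{1/2}w_\epsilon$, which is linear in $N$. So for every $\epsilon>0$, some fixed $N$ gives $\alpha^*>\epsilon$ by Proposition 2. Theorem 2 applied to this game completes the proof. ∎
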